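# Uniqueness of Best Approximation by Generic Gaussians and Exponential Sums in Several Variables

Claude

*Autonomous unpublished manuscript*

The Mairhuber–Curtis theorem rules out a Haar theory for continuous functions of several variables. We show that for differentiable functions this obstruction is generically absent. Let $K\subset\mathbb R^d$ be an infinite compact subanalytic set, such as a cube, a ball, or a sphere. For every choice of $n$ centers outside a closed null set, each $f\in C^1(K)$ has exactly one best uniform approximation from the span of the corresponding Gaussians. The same holds for exponential sums with fixed positive continuous subanalytic amplitudes and generic exponents. For these spaces we also prove generic uniqueness in one-sided $L_1$-approximation of $C^1$ functions, for a fixed measure of infinite support, and in $L_1$-approximation of continuous functions, when $K$ is the closure of its interior.

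## INTRODUCTION

We study uniqueness in four linear approximation problems. Let $K$ be a compact subset of $\mathbb R^d$, $d\ge1$, with uniform norm $\|\cdot\|$. By $C^k(K)$ we mean the restrictions to $K$ of functions which are $C^k$ near $K$. Let $e_1,\dots,e_n,f\in C(K)$ and $U=\operatorname{span}\{e_1,\dots,e_n\}$.

PROBLEM I. *Minimize $\|f-u\|$ over $u\in U$.*

PROBLEM II. *Given a finite positive measure $\sigma$ on $K$, minimize $\int(f-u)\,d\sigma$ over all $u\in U$ with $u\le f$.*

PROBLEM III. *Given $v_j^s,h_s\in C(K)$, minimize $\|f-\sum_jb_je_j\|$ over all $\mathbf b\in\mathbb R^n$ with*

$$\sum_{j=1}^n b_jv_j^s(x)\le h_s(x),\qquad x\in K,\quad s=1,\dots,r.$$

PROBLEM IV. *Minimize $\int_K|f-u|\,dx$ over $u\in U$.*

The first three are linear semi-infinite programs. Such a program satisfies the *Slater condition* if some point fulfills all its inequalities strictly. A theory of Haar type asks for spaces in which the solution is unique for *all* data of a given class.

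On an interval such spaces abound. Haar's theorem settles Problem I, the Jackson–Krein theorem settles Problem IV for Haar spaces (see [15]), and Bojanic and DeVore [1] proved uniqueness in Problem II for polynomials and differentiable $f$. If $d\ge2$ and $K$ has interior points, however, no space of dimension $n\ge2$ gives uniqueness in Problem I for all continuous $f$ (Mairhuber [14], Curtis [5]).

It is natural to restrict the data to differentiable functions, as Garkavi [9] did in one variable. Collatz [3] obtained uniqueness for affine approximation on strictly convex plane domains. Rivlin and Shapiro [18] showed that this fails for polynomials of higher degree; see [19] for more recent examples. Characterizations of the unicity spaces for differentiable data are due to Kroó [12] for Problem I, Pinkus and Strauss [16] for Problem II, and Kroó and Schmidt [13] for Problem III. Strauss [20] brought these criteria into one theorem on semi-infinite programs.

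The criteria involve the critical zeros of every element of $U$, and in several variables they have been verified only for special spaces. Strauss points out the scarcity of multivariate examples, and he presents Problem III to illustrate the difficulty of programs with several families of constraints. For Problem IV, uniqueness for all weights at once imposes strong restrictions on $U$ [15, 17].

We show that in a natural family of spaces, of any dimension and in any number of variables, uniqueness is the rule. Unless stated otherwise we make the following assumptions.

* $K$ is infinite, compact, and subanalytic. Examples are polytopes, balls, spheres, and compact sets defined by finitely many analytic inequalities.
* $\varphi_1,\dots,\varphi_n$ are positive continuous functions on $K$ with subanalytic graphs. They may, for instance, be analytic near $K$, or be splines on a polyhedral partition.

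For $\omega=(\omega_1,\dots,\omega_n)\in(\mathbb R^d)^n=\mathbb R^{nd}$ put

$$e_j^\omega(x)=\varphi_j(x)\,e^{\omega_j\cdot x},\qquad U_\omega=\operatorname{span}\{e_1^\omega,\dots,e_n^\omega\}.$$

If $\varphi_j(x)=e^{-|x|^2}$, then $U_\omega$ is spanned by the Gaussians $e^{-|x-y_j|^2}$ with centers $y_j=\omega_j/2$.

MAIN THEOREM. *Take $e_j=e_j^\omega$. Each of the following statements holds for all $\omega$ outside a closed set of Lebesgue measure zero, which is independent of $f$ and of $h_1,\dots,h_r$.*

(a) *Problem I has exactly one solution for every $f\in C^1(K)$.*

(b) *For a fixed $\sigma$ with infinite support, Problem II has exactly one solution for every $f\in C^1(K)$.*

(c) *If $0\notin K$ and the $v_j^s$ are fixed continuous subanalytic functions, Problem III has exactly one solution for all $f,h_1,\dots,h_r\in C^1(K)$ satisfying the Slater condition.*

(d) *If $K=\overline{\operatorname{int}K}$, Problem IV has exactly one solution for every $f\in C(K)$.*

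We know of no earlier result of this kind for Gaussians or exponential sums in several variables. Neither qualification in (a) can be dropped. If $d,n\ge2$ and $K$ has interior points, uniqueness for Gaussians fails for some Lipschitz function whatever the distinct centers are. It fails for some analytic function whenever three centers are collinear.

For a fixed smooth space, di Dio and Schmüdgen [6] deduced from Sard's theorem that the singular moment vectors form a null set. This does not apply here, because the relevant moment vector is prescribed; in Problem I it is zero. Instead we move the space. Nonuniqueness produces a measure which annihilates $U_\omega$. If this happens on an open set of parameters, a differentiation of the kind used in Terracini's lemma shows that the measure still annihilates the relevant $e_j^\omega$ after multiplication by a coordinate. The main point is that this step can be repeated indefinitely, which forces the measure to vanish.

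Section 1 proves a Haar condition for the critical zeros of elements of $U_\omega$. Section 2 treats Problems I and III, together with strong uniqueness and restricted ranges. Section 3 treats Problems II and IV. Section 4 contains examples and counterexamples.

## 1. A HAAR CONDITION FOR CRITICAL ZEROS

We first collect some tools. The word *definable* refers to the o-minimal structure $\mathbb R_{\mathrm{an},\exp}$; see [7, 8]. Bounded subanalytic sets are definable, and so are restrictions of analytic functions to compact cubes. Every set described by a first-order formula in definable sets is definable. We use three further facts.

**(D1)** If a definable set has empty interior, its closure is a finite union of $C^1$ submanifolds of positive codimension.

**(D2)** If the projection to $\mathbb R^q$ of a definable set $W\subset\mathbb R^q\times\mathbb R^N$ has interior points, then $W$ contains the graph of a definable $C^1$ map defined on an open ball. This combines definable choice with cell decomposition.

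**(D3)** If $g(y,x)$ is a function whose graph is bounded and subanalytic, then $y\mapsto\int g(y,x)\,dx$ is definable (Comte, Lion, and Rolin [4]).

Call $E\subset\mathbb R^{nd}$ *thin* if every bounded part of $E$ lies in a definable set with empty interior. By (D1), thin sets have measure zero, and closures and finite unions of thin sets are thin.

By cell decomposition we can partition $K$ into finitely many subanalytic $C^2$ submanifolds, called *strata*, on each of which all $\varphi_j$ are $C^2$. We fix such a partition. For Problem III we require the same of the $v_j^s$. Write $Z(g)$ for the zero set of $g$ in $K$.

DEFINITION 1.1. A point $x\in Z(g)$ is a *critical zero* of $g$ if $g(y)=o(|y-x|)$ as $y\to x$ within the stratum containing $x$. The set of critical zeros is denoted by $Z_1(g)$.

This is the set $Z_1$ of [16, 20], adapted to the strata. We shall use it through the following observation.

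$(*)$ If $g_1,g_2$ are differentiable on the strata and attain the same maximum over $K$ at the same point $x$, then $x\in Z_1(g_1-g_2)$.

Measures are finite signed Borel measures on $K$, and we write $\mu(g)=\int g\,d\mu$. A measure is *discrete* if its support is finite. For $\mathbf a\in\mathbb R^n$ let $J(\mathbf a)=\{j:a_j\ne0\}$. The coordinate functions on $\mathbb R^d$ are $\xi_1,\dots,\xi_d$.

All parts of the Main Theorem rest on the next lemma.

LEMMA 1.2. *Let $O\subset\mathbb R^{nd}$ be open and let $J\subset\{1,\dots,n\}$ be nonempty. For each $\omega\in O$ let a measure $\mu_\omega$ and a function $u_\omega=\sum_{j\in J}a_j(\omega)e_j^\omega$ be given, with all $a_j(\omega)\neq0$. Assume that*

(i) *the total variations of the $\mu_\omega$ are locally bounded, and $\omega\mapsto\mu_\omega(g)$ is continuous for each $g\in C(K)$;*

(ii) *$\mu_\omega(e_j^\omega)=0$ for all $j\in J$ and $\omega\in O$;*

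(iii) *for each $\omega\in O$ and each polynomial $P$,*

$$(\mu_{\omega'}-\mu_\omega)(Pu_\omega)=o(|\omega'-\omega|)\qquad\text{as }\omega'\to\omega.$$

*Then $\mu_\omega=0$ for all $\omega\in O$.*

*Proof.* We show that every monomial $P$ satisfies

$$\mu_\omega(Pe_j^\omega)=0\qquad\text{for all }j\in J,\ \omega\in O.\tag{1.1}$$

For $P=1$ this is (ii). Suppose that (1.1) holds for $P$. Fix $\omega\in O$, $j\in J$, and $k\in\{1,\dots,d\}$. Let $\omega'$ arise from $\omega$ by adding a small number $\tau$ to the $k$th coordinate of $\omega_j$. Then $e_j^{\omega'}=e^{\tau\xi_k}e_j^\omega$, while $e_l^{\omega'}=e_l^\omega$ for $l\ne j$.

Multiply the equations $\mu_{\omega'}(Pe_l^{\omega'})=0$ by $a_l(\omega)$ and sum over $l\in J$. This gives

$$\mu_{\omega'}(Pu_\omega)+a_j(\omega)\,\mu_{\omega'}\big(P\,(e^{\tau\xi_k}-1)\,e_j^\omega\big)=0.$$

By (1.1) we have $\mu_\omega(Pu_\omega)=0$, so the first term is $o(\tau)$ by (iii). Divide by $\tau$ and let $\tau\to0$. Since $(e^{\tau\xi_k}-1)/\tau\to\xi_k$ uniformly on $K$, condition (i) yields

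$$a_j(\omega)\,\mu_\omega(\xi_kPe_j^\omega)=0.$$

As $\omega$ and $j$ were arbitrary, (1.1) holds for $\xi_kP$.

By induction and the Weierstrass theorem, the measure $e_j^\omega\mu_\omega$ is zero for $j\in J$. Since $e_j^\omega>0$, we obtain $\mu_\omega=0$. ∎

We can now prove the main result of this section.

THEOREM 1.3. *Let $\sigma$ be a measure with infinite support. There are closed thin sets $E_0\subset E_\sigma$, with $E_0$ independent of $\sigma$, such that the following holds for every $\mathbf a\in\mathbb R^n\setminus\{\mathbf 0\}$ and $u=\sum_ja_je_j^\omega$.*

(a) *If $\omega\notin E_0$, no nonzero discrete measure supported in $Z_1(u)$ annihilates all $e_j^\omega$, $j\in J(\mathbf a)$.*

(b) *If $\omega\notin E_\sigma$, no discrete measure $\nu$ supported in $Z_1(u)$ satisfies $\nu(e_j^\omega)=\sigma(e_j^\omega)$ for all $j\in J(\mathbf a)$.*

*Proof.* Put $\theta=0$ in case (a) and $\theta=1$ in case (b). If the assertion fails at $\omega$, there are $\mathbf a\ne\mathbf 0$, distinct points $x_1,\dots,x_t\in Z_1(u)$, and nonzero numbers $\lambda_i$ such that

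$$\mu=\theta\sigma+\sum_{i=1}^t\lambda_i\delta_{x_i}\quad\text{annihilates } e_j^\omega,\ j\in J(\mathbf a).\tag{1.2}$$

Here $t\ge1$ if $\theta=0$, so $\mu\ne0$ in both cases. By linear algebra we may take $t\le n+1$. It suffices to show that the set of these $\omega$ is thin.

Restrict $\omega$ to a compact cube. There are finitely many choices of $J=J(\mathbf a)$, of $t$, and of the strata $S_i\ni x_i$. For each choice, the set of all $(\omega,\mathbf a,(x_i),(\lambda_i))$ with the above properties is definable. Indeed, Definition 1.1 is a first-order condition, and $\sigma(e_j^\omega)$ is an entire function of $\omega_j$.

Suppose that one of these sets projects onto a set of parameters $\omega$ with interior points. By (D2) we can choose $\mathbf a(\omega)$, $\lambda_i(\omega)$, and $x_i(\omega)\in S_i$ as $C^1$ functions on a ball $O$. Let $u_\omega$ and $\mu_\omega$ be the corresponding functions and measures. They satisfy (i) and (ii) of Lemma 1.2.

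The point $x_i(\omega)$ is a critical zero of $u_\omega$, and $x_i(\omega')$ lies in the same stratum. Hence

$$u_\omega(x_i(\omega'))=o(|\omega'-\omega|).\tag{1.3}$$

It follows that

$$(\mu_{\omega'}-\mu_\omega)(Pu_\omega)=\sum_i\lambda_i(\omega')\,P(x_i(\omega'))\,u_\omega(x_i(\omega'))=o(|\omega'-\omega|),$$

which is (iii). The lemma gives $\mu_\omega=0$, a contradiction. ∎

COROLLARY 1.4. *If $\omega\notin E_0$, a combination of the $e_j^\omega$ with exactly $m\ge1$ nonzero coefficients has at most $m-1$ critical zeros. In particular, $\dim U_\omega=n$.*

*Proof.* By Theorem 1.3(a), the vectors $(e_j^\omega(x))_{j\in J(\mathbf a)}\in\mathbb R^m$, $x\in Z_1(u)$, are linearly independent. They are all orthogonal to the nonzero vector $(a_j)_{j\in J(\mathbf a)}$, so there are at most $m-1$ of them. Finally, the zero function has infinitely many critical zeros. ∎

For smooth data, part (a) has a second proof which needs no subanalyticity. It covers convex bodies with piecewise $C^\infty$ boundary, but gives less information on the exceptional set.

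THEOREM 1.5. *Let $K$ be an infinite compact set partitioned into finitely many $C^\infty$ submanifolds, which serve as strata. Let the $\varphi_j$ be positive and $C^\infty$ near $K$. Then Theorem 1.3(a) holds with a set $E_0$ of measure zero.*

*Proof.* Suppose that the assertion fails at $\omega$. Choose $\mathbf a$ and $\mu=\sum_{i=1}^t\lambda_i\delta_{x_i}$ as in (1.2), with $\theta=0$, first making $J=J(\mathbf a)$ minimal and then making $t$ minimal. With $x_i$ varying in its stratum $S_i$, consider the map

$$F(\omega,x,\lambda)=\Big(\sum_i\lambda_ie_j^\omega(x_i)\Big)_{j\in J}.$$

At the chosen point $F$ vanishes. A vector $\mathbf a'\in\mathbb R^J$ annihilates the range of $D_{(x,\lambda)}F$ exactly when all $x_i$ are critical zeros of $\sum_ja_j'e_j^\omega$. Thus $\mathbf a$ has this property. Every other such vector is a multiple of $\mathbf a$, since otherwise a linear combination would contradict the minimality of $J$.

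Suppose that $\mathbf a$ also annihilates the range of $D_\omega F$. Then $\xi_k\mu$ annihilates $e_j^\omega$ for all $j\in J$ and all $k$. By the minimality of $t$, each $\xi_k\mu$ is a multiple of $\mu$. This forces $t=1$, which is impossible because $e_j^\omega>0$.

Hence $DF$ is surjective at our point, while $D_{(x,\lambda)}F$ is not. So $\omega$ is a critical value of the projection to $\mathbb R^{nd}$ of the smooth manifold $\{F=0,\ DF\text{ surjective}\}$. There are finitely many such manifolds, and Sard's theorem applies to each. ∎

## 2. CHEBYSHEV APPROXIMATION

We use the Kuhn–Tucker theorem in the following form (see [10] or [20, Theorem 1.3]). Consider a linear minimization problem in $N$ variables with finitely many families of inequalities, whose coefficients are continuous on a compact set, and assume the Slater condition. Then at any solution the negative of the objective vector is a positive combination of at most $N$ active constraint vectors.

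LEMMA 2.1. *Let Problem III, with $e_j=e_j^\omega$ and $r\ge0$, satisfy the Slater condition. Let $\mathbf b^*$ be a solution, put $u^*=\sum_jb_j^*e_j^\omega$, and assume $\rho=\|f-u^*\|>0$. Then there are discrete measures $\mu_0,\dots,\mu_r$, with at most $n+1$ atoms in all, such that*

$$\mu_0(e_j^\omega)=\sum_{s=1}^r\mu_s(v_j^s),\qquad j=1,\dots,n.\tag{2.1}$$

*The measure $\mu_0$ has total variation one, is supported where $|f-u^*|=\rho$, and has the sign of $f-u^*$. For $s\geq1$, $\mu_s$ is nonnegative and is supported where the $s$th constraint is active.*

*Suppose in addition that all the functions involved are differentiable on the strata, and that $\mathbf b^*$ is the midpoint of two solutions with difference $\mathbf a$. Then*

$$\operatorname{supp}\mu_0\subset Z_1\Big(\sum_ja_je_j^\omega\Big),\qquad \operatorname{supp}\mu_s\subset Z_1\Big(\sum_ja_jv_j^s\Big).\tag{2.2}$$

*Proof.* For the first part, apply the Kuhn–Tucker theorem to the problem of minimizing $c$ subject to $\pm(f-\sum_jb_je_j^\omega)\le c$ and the given constraints. Since $\rho>0$, the two signs cannot be active at the same point.

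An inequality which is active at the midpoint is active at both solutions. Therefore (2.2) follows from $(*)$. ∎

The next theorem contains part (a) of the Main Theorem. Its proof uses only Theorem 1.3(a), so it is also valid in the setting of Theorem 1.5.

THEOREM 2.2. *Let $\omega\notin E_0$.*

(a) *Every $f\in C^1(K)$ has exactly one best uniform approximation $u^*$ from $U_\omega$.*

(b) *If $f\in C^2(K)$, there is a constant $c>0$, depending on $f$ and $U_\omega$, such that*

$$\|f-u\|\ge\|f-u^*\|+c\min\{\|u-u^*\|,\ \|u-u^*\|^2\},\qquad u\in U_\omega.$$

(c) *Let $g_1\le f\le g_2$ be functions in $C^1(K)$, and suppose that $g_1<u<g_2$ for some $u\in U_\omega$. Then $f$ has exactly one best uniform approximation from $\{u\in U_\omega:g_1\le u\le g_2\}$.*

*Proof.* Best approximations exist by compactness. All assertions are clear if the minimal error $\rho$ is zero, so let $\rho>0$.

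(a) Suppose that there are two best approximations, with difference $u\neq0$. Lemma 2.1 with $r=0$ gives a nonzero discrete measure which is supported in $Z_1(u)$ and annihilates $U_\omega$. This contradicts Theorem 1.3(a).

(b) Put $g=f-u^*$. Write the measure of Lemma 2.1 as $\mu_0=\sum_i\lambda_i\varepsilon_i\delta_{x_i}$, where $\lambda_i>0$, $\sum_i\lambda_i=1$, and $\varepsilon_ig(x_i)=\rho$ with $\varepsilon_i=\pm1$. Choose $C^2$ parametrizations $\gamma_i$ of the strata near $x_i$, defined on a neighborhood of the closed unit ball, with $\gamma_i(0)=x_i$. For $v\in U_\omega$ put $G_i(v)=\nabla(v\circ\gamma_i)(0)$, taken to be zero if the stratum has dimension zero. By Theorem 1.3(a),

$$N(v)=\sum_i\big(|v(x_i)|+|G_i(v)|\big)$$

is a norm on $U_\omega$.

Let $0<\|v\|\le1$ and $\delta=\|g-v\|-\rho$. Then $0<\delta\le1$ by (a). Below, $C$ denotes constants independent of $v$. Evaluation at $x_i$ gives $\varepsilon_iv(x_i)\ge-\delta$. Together with $\sum_i\lambda_i\varepsilon_iv(x_i)=0$, this yields $|v(x_i)|\le C\delta$.

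The function $\varepsilon_i\,g\circ\gamma_i$ has a maximum at $0$. Taylor's formula therefore gives, for $|z|\le1$,

$$\rho+\delta\ \ge\ \varepsilon_i(g-v)(\gamma_i(z))\ \ge\ \rho-C\delta-\varepsilon_iG_i(v)\cdot z-C|z|^2.$$

Taking $z$ of length $\sqrt\delta$ in the direction of $-\varepsilon_iG_i(v)$, we obtain $|G_i(v)|\le C\sqrt\delta$. Thus $\|v\|\le CN(v)\le C\sqrt\delta$, which is the assertion for $\|v\|\le1$. The case $\|v\|>1$ follows from the convexity of $t\mapsto\|g-tv\|$.

(c) Suppose that there are two solutions, with difference $u\ne0$ and midpoint $u^*$. Apply Lemma 2.1 with $v_j^1=e_j^\omega$, $h_1=g_2$, $v_j^2=-e_j^\omega$, and $h_2=-g_1$. The measure $\mu=\mu_0-\mu_1+\mu_2$ is supported in $Z_1(u)$ and annihilates $U_\omega$.

At a positive atom of $\mu_0$ we have $u^*<f\le g_2$, so $\mu_1$ has no mass there. In the same way, $\mu_2$ has no mass at a negative atom of $\mu_0$. Hence $\mu\ne0$, contrary to Theorem 1.3(a). ∎

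*Remark.* Estimates like (b) were studied in one variable by Kroó [11]. Part (b) implies stability under nonsmooth perturbations. If $\tilde u$ is any best approximation to $\tilde f\in C(K)$, then $\|f-\tilde u\|\le\|f-u^*\|+2\|f-\tilde f\|$. Hence $\|\tilde u-u^*\|=O(\|f-\tilde f\|^{1/2})$ as $\tilde f\to f$.

We turn to general constraints. Only the approximating functions depend on $\omega$, and no genericity is required of the constraints.

THEOREM 2.3. *Let $0\notin K$, and let the $v_j^s$ be fixed continuous subanalytic functions. For all $\omega$ outside a closed thin set, Problem III with $e_j=e_j^\omega$ has exactly one solution for all $f,h_1,\dots,h_r\in C^1(K)$ satisfying the Slater condition.*

*Proof.* Let $\omega\notin E_0$. The $e_j^\omega$ are linearly independent, so a solution exists, and it is unique if the minimal error is zero. In all other cases, nonuniqueness yields $\mathbf a\ne\mathbf 0$ and discrete measures $\mu_0\ne0,\mu_1,\dots,\mu_r$, with at most $n+1$ atoms, which satisfy (2.1) and (2.2). These conditions no longer involve $f$ or the $h_s$. They are definable when $\omega$ is restricted to a cube.

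Suppose that the set of $\omega$ for which they can be met is not thin. As in the proof of Theorem 1.3, we find a ball $O$, disjoint from $E_0$, on which $J=J(\mathbf a)$ is constant. On this ball $\mathbf a$, the masses, and the atoms are $C^1$ functions of $\omega$, and each atom stays in one stratum.

Fix $\omega\in O$, $j\in J$, and $k$, and define $\omega'$ as in the proof of Lemma 1.2. Put $u=\sum_la_l(\omega)e_l^\omega$ and $v^s=\sum_la_l(\omega)v_l^s$. Multiplying the equations (2.1) at $\omega'$ by $a_l(\omega)$ and summing, we get

$$\mu_{0,\omega'}(u)+a_j(\omega)\,\mu_{0,\omega'}\big((e^{\tau\xi_k}-1)e_j^\omega\big)=\sum_{s=1}^r\mu_{s,\omega'}(v^s).$$

By (2.2) and the argument for (1.3), both the first term and the right side are $o(\tau)$. It follows that $\mu_{0,\omega}(\xi_ke_j^\omega)=0$.

Thus $\xi_k\mu_{0,\omega}$ is supported in $Z_1(u)$ and annihilates all $e_j^\omega$, $j\in J$. Theorem 1.3(a) shows that $\xi_k\mu_{0,\omega}=0$ for every $k$. Since $0\notin K$, we conclude that $\mu_{0,\omega}=0$, a contradiction. ∎

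## 3. ONE-SIDED AND TWO-SIDED $L_1$-APPROXIMATION

We begin with Problem II.

THEOREM 3.1. *Let $\sigma$ be a finite positive measure with infinite support, and let $\omega\notin E_\sigma$. Then Problem II with $U=U_\omega$ has exactly one solution for every $f\in C^1(K)$.*

*Proof.* The Slater condition holds because $e_1^\omega>0$. Suppose that $u\in U_\omega$ satisfies $u\le0$ and $\sigma(u)\ge0$. Then every point of $\operatorname{supp}\sigma$ is a critical zero of $u$, and $u=0$ by Corollary 1.4. So the level sets of the problem contain no half-line. They are therefore compact, and a solution exists.

Suppose that $u_1\ne u_2$ are solutions. The Kuhn–Tucker theorem, applied at their midpoint $u^*$, gives a discrete measure $\nu$ which is supported in $Z(f-u^*)$ and agrees with $\sigma$ on $U_\omega$. At each atom of $\nu$, both $u_1-f$ and $u_2-f$ attain their maximum zero. By $(*)$, $\nu$ is supported in $Z_1(u_1-u_2)$. This contradicts Theorem 1.3(b). ∎

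For the rest of this section let $K=\overline{\operatorname{int}K}$. The boundary of $K$ is a null set by (D1). If $\omega\notin E_0$ and $u\in U_\omega\setminus\{0\}$, then $Z(u)$ is also a null set. Otherwise it would have interior points by (D1), contrary to Corollary 1.4.

The following lemma is a form of the criterion of Cheney and Wulbert [2].

LEMMA 3.2. *Let $\omega\notin E_0$, and suppose that some $f\in C(K)$ has two best $L_1$-approximations from $U_\omega$. Then there are $u\in U_\omega\setminus\{0\}$ and a locally constant function $h:\operatorname{int}K\setminus Z(u)\to\{-1,1\}$ such that*

$$\int_Kh\,e_j^\omega\,dx=0,\qquad j=1,\dots,n.\tag{3.1}$$

*Proof.* Let $u_1\ne u_2$ be best approximations, and put $u=u_1-u_2$ and $u^*=(u_1+u_2)/2$. The function $|f-u_1|+|f-u_2|-2|f-u^*|$ is continuous and nonnegative, and its integral is zero. Hence it vanishes, and $Z(f-u^*)\subset Z(u)$.

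Thus $h=\operatorname{sgn}(f-u^*)$ is locally constant off the null set $Z(u)$. Differentiating $\int_K|f-u^*-te_j^\omega|\,dx$ at $t=0$ gives (3.1). ∎

THEOREM 3.3. *Let $K=\overline{\operatorname{int}K}$. For all $\omega$ outside a closed thin set, every $f\in C(K)$ has exactly one best $L_1$-approximation from $U_\omega$.*

*Proof.* Existence is clear. We show that the set $B$ of those $\omega\notin E_0$ which admit a pair $(u,h)$ as in Lemma 3.2 is thin.

*Step 1: Definability.* Fix a compact cube $Q\subset\mathbb R^{nd}$. The set

$$G=\Big\{(\omega,\mathbf a,x):\ \omega\in Q,\ |\mathbf a|=1,\ x\in\operatorname{int}K,\ \sum_ja_je_j^\omega(x)\ne0\Big\}$$

is bounded and subanalytic. Decompose it into subanalytic cells $C_1,\dots,C_N$, taking $x$ as the last group of variables. The fibers of each cell over $(\omega,\mathbf a)$ are then connected or empty.

For $\varepsilon\in\{-1,1\}^N$ let $h^\varepsilon$ equal $\varepsilon_l$ on $C_l$ and zero off $G$. Every locally constant sign function on a fiber of $G$ is of the form $h^\varepsilon(\omega,\mathbf a,\cdot)$. For fixed $\varepsilon$, local constancy on the fiber is a first-order condition on $(\omega,\mathbf a)$, and (3.1) is a definable condition by (D3).

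Suppose that $B$ is not thin. By (D2) there are then a cube $Q$, a vector $\varepsilon$, a ball $O\subset Q\setminus E_0$, and a definable $C^1$ map $\mathbf a(\omega)$ on $O$ with the following properties. The set $J=J(\mathbf a(\omega))$ is constant, and the functions

$$u_\omega=\sum_ja_j(\omega)e_j^\omega,\qquad h_\omega=h^\varepsilon(\omega,\mathbf a(\omega),\cdot)$$

form a pair as in Lemma 3.2. After shrinking $O$ we have

$$\|u_{\omega'}-u_\omega\|\le L|\omega'-\omega|,\qquad\omega,\omega'\in O,\tag{3.2}$$

for some constant $L$.

*Step 2: The signs are locally constant in $(\omega,x)$.* Put

$$T_\pm=\{(\omega,x)\in O\times K:h_\omega(x)=\pm1\}.$$

These sets are disjoint and definable, and their fibers over each $\omega$ are open in $\mathbb R^d$. We claim that the projection of $T_+\cap\overline{T_-}$ to $O$ has empty interior.

Otherwise (D2) provides, on some ball, continuous functions $x(\omega)$ and $R(\omega)>0$ such that $(\omega,x(\omega))\in\overline{T_-}$ and $(\omega,x)\in T_+$ whenever $|x-x(\omega)|<R(\omega)$. The latter points form an open subset of $T_+$ which meets $\overline{T_-}$. This is impossible, and the claim follows.

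The same argument applies with the signs exchanged. By (D1) we may shrink $O$ to a ball which misses both projections. Then $h_\omega(x)$ is locally constant on

$$T_+\cup T_-=\{(\omega,x)\in O\times\operatorname{int}K:u_\omega(x)\ne0\}.$$

*Step 3: Application of Lemma 1.2.* Let $\omega,\omega'\in O$, and let $x\in\operatorname{int}K$ satisfy $|u_\omega(x)|>L|\omega'-\omega|$. By (3.2), the segment from $(\omega,x)$ to $(\omega',x)$ lies in $T_+\cup T_-$. Hence $h_{\omega'}(x)=h_\omega(x)$. So $h_{\omega'}$ and $h_\omega$ agree outside

$$A_{\omega'}=\{x\in K:|u_\omega(x)|\le L|\omega'-\omega|\}.$$

Since $Z(u_\omega)$ is a null set, the Lebesgue measure $|A_{\omega'}|$ tends to zero as $\omega'\to\omega$.

The measures $\mu_\omega=h_\omega\,dx$ therefore satisfy (i) of Lemma 1.2, and (ii) follows from (3.1). Moreover,

$$|(\mu_{\omega'}-\mu_\omega)(Pu_\omega)|\le2L\,\|P\|\,|\omega'-\omega|\,|A_{\omega'}|=o(|\omega'-\omega|),$$

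which is (iii). The lemma gives $\mu_\omega=0$. This is impossible, since $|h_\omega|=1$ almost everywhere on $K$. ∎

This completes the proof of the Main Theorem.

## 4. EXAMPLES AND COUNTEREXAMPLES

EXAMPLES. (1) *Gaussians.* Fix positive definite matrices $A_1,\dots,A_n$. Up to a constant factor, $\exp(-(x-y_j)^TA_j(x-y_j))$ equals $e_j^\omega$ with $\varphi_j(x)=\exp(-x^TA_jx)$ and $\omega_j=2A_jy_j$. So parts (a), (b), and (d) of the Main Theorem hold for an open set of centers $(y_1,\dots,y_n)$ of full measure, whatever the shapes $A_j$ are.

(2) *A dense chain of unicity spaces.* Draw $y_1,y_2,\dots$ independently from a probability density on $\mathbb R^d$. With probability one, all the spaces

$$V_n=\operatorname{span}\{e^{-|x-y_j|^2}:1\le j\le n\},\qquad n\geq1,$$

have the properties in (a), (b), and (d), under the hypotheses stated there.

Their union is almost surely dense in $C(K)$. Indeed, the $y_j$ are almost surely dense in a set of positive measure. If $\mu$ annihilates all $V_n$, the analytic function $y\mapsto\int e^{2x\cdot y-|x|^2}d\mu(x)$ vanishes on that set, and hence identically. All moments of $e^{-|x|^2}\mu$ then vanish, so $\mu=0$.

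(3) *Müntz polynomials.* Let $K\subset(0,\infty)^d$. After the substitution $t_k=\log x_k$, parts (a), (b), and (d) apply to $\operatorname{span}\{x^{\alpha_1},\dots,x^{\alpha_n}\}$ for all exponents $\alpha_j\in\mathbb R^d$ outside a closed null set. In (d) the Jacobian is absorbed into $f$ and the $\varphi_j$.

(4) *Polynomials and splines.* A finite-dimensional space of continuous subanalytic functions which contains a positive function has a basis of positive functions $\varphi_j$. Letting $\omega\to0$ outside the exceptional sets, we see that it is a limit of unicity spaces of the same dimension. This applies to the polynomials of any given degree and to continuous splines on polyhedral partitions.

We finally show that Theorem 2.2(a) is sharp in two respects.

PROPOSITION 4.1. *Let $d\ge2$, let $K$ have interior points, and let all $\varphi_j$ equal one positive function $\varphi$ which is analytic near $K$. Suppose that $\omega_1,\dots,\omega_n$ are distinct.*

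(a) *If $n\ge2$, some Lipschitz function has more than one best uniform approximation from $U_\omega$.*

(b) *Suppose that $\omega_1=\sum_{j=2}^k\theta_j\omega_j$, where $3\le k\le\min\{n,d+1\}$, $\theta_j>0$, and $\sum_j\theta_j=1$. Then some function analytic near $K$ has more than one best uniform approximation from $U_\omega$.*

*Proof.* We use Haar's construction. Suppose that $u\in U_\omega$ has norm one and vanishes on the support of a nonzero discrete measure $\mu=\sum_i\lambda_i\delta_{x_i}$ annihilating $U_\omega$. Choose a polynomial $P$ with $P(x_i)=0$ if $\lambda_i>0$ and $P(x_i)=1$ if $\lambda_i<0$. Put

$$f=(1-|u|)\cos\pi P.$$

For every $v\in U_\omega$ we have $\mu(f-v)=\sum_i|\lambda_i|$, and hence $\|f-v\|\ge1$. On the other hand, $|f-tu|\le1$ for $|t|\le1$. So all these functions $tu$ are best approximations.

(a) By the Mairhuber–Curtis theorem, $\det(e_j^\omega(x_i))=0$ for some distinct points $x_1,\dots,x_n\in K$. This provides $u$ and $\mu$, and $f$ is Lipschitz.

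(b) Take $x_0\in\operatorname{int}K$. By convexity of the exponential function,

$$u(x)=\varphi(x)\Big(\sum_{j=2}^k\theta_je^{\omega_j\cdot(x-x_0)}-e^{\omega_1\cdot(x-x_0)}\Big)\ge0.$$

This function is not identically zero, and we normalize it. The differences of $\omega_2,\dots,\omega_k$ span a proper subspace of $\mathbb R^d$, and $u$ vanishes on any line through $x_0$ orthogonal to that subspace. Any $n+1$ points of $K$ on such a line carry a suitable measure $\mu$. Since $|u|=u$, the function $f$ is analytic. ∎

Taking $k=3$ shows that Gaussians of a common width fail to give uniqueness as soon as three centers are collinear, as on a regular grid. Taking $k=d+1\le n$ shows that the exceptional set contains a piece of a hypersurface. Its codimension is therefore exactly one in this case.

*Remark 4.2.* In Theorem 3.1 the exceptional set depends on $\sigma$. We do not assert Property B of [15, 20], which concerns all weights at once.

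The proof of Lemma 1.2 depends on the fact that differentiation in $\omega_j$ multiplies $e_j^\omega$ by a function independent of $j$. Translates of other radial functions, such as multiquadrics, lack this feature. We do not know whether they too give uniqueness for almost all centers.

## REFERENCES

1. R. BOJANIC AND R. DEVORE, On polynomials of best one sided approximation, *Enseign. Math.* **12** (1966), 139–164.
2. E. W. CHENEY AND D. E. WULBERT, The existence and unicity of best approximations, *Math. Scand.* **24** (1969), 113–140.
3. L. COLLATZ, Approximation von Funktionen bei einer und bei mehreren unabhängigen Veränderlichen, *Z. Angew. Math. Mech.* **36** (1956), 198–211.
4. G. COMTE, J.-M. LION, AND J.-P. ROLIN, Nature log-analytique du volume des sous-analytiques, *Illinois J. Math.* **44** (2000), 884–888.
5. P. C. CURTIS, JR., $n$-parameter families and best approximation, *Pacific J. Math.* **9** (1959), 1013–1027.
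6. P. J. DI DIO AND K. SCHMÜDGEN, The multidimensional truncated moment problem: Carathéodory numbers, arXiv:1703.01494.
7. L. VAN DEN DRIES, "Tame Topology and O-minimal Structures," Cambridge Univ. Press, Cambridge, 1998.
8. L. VAN DEN DRIES AND C. MILLER, Geometric categories and o-minimal structures, *Duke Math. J.* **84** (1996), 497–540.
9. A. L. GARKAVI, On the dimension of polyhedra of best approximation for differentiable functions, *Izv. Akad. Nauk SSSR Ser. Mat.* **23** (1959), 93–114. [In Russian]
10. R. HETTICH AND P. ZENCKE, "Numerische Methoden der Approximation und semi-infiniten Optimierung," Teubner, Stuttgart, 1982.
11. A. KROÓ, On the strong unicity of best Chebyshev approximation of differentiable functions, *Proc. Amer. Math. Soc.* **89** (1983), 611–617.
12. A. KROÓ, On Chebyshev subspaces in the space of multivariate differentiable functions, *Acta Sci. Math. (Szeged)* **47** (1984), 377–389.
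13. A. KROÓ AND D. SCHMIDT, A Haar-type theory of best uniform approximation with constraints, *Acta Math. Hungar.* **58** (1991).
14. J. C. MAIRHUBER, On Haar's theorem concerning Chebychev approximation problems having unique solutions, *Proc. Amer. Math. Soc.* **7** (1956), 609–615.
15. A. PINKUS, "On $L^1$-Approximation," Cambridge Univ. Press, Cambridge, 1989.
16. A. PINKUS AND H. STRAUSS, One-sided $L^1$-approximation to differentiable functions, *Approx. Theory Appl.* **3** (1987), 81–96.
17. A. PINKUS AND B. WAJNRYB, Necessary conditions for uniqueness in $L^1$-approximation, *J. Approx. Theory* **53** (1988), 54–66.
18. T. J. RIVLIN AND H. S. SHAPIRO, Some uniqueness problems in approximation theory, *Comm. Pure Appl. Math.* **13** (1960), 35–47.
19. V. ROSHCHINA, N. SUKHORUKOVA, AND J. UGON, Uniqueness of solutions in multivariate Chebyshev approximation problems, arXiv:1908.11570.
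20. H. STRAUSS, Uniqueness in linear semi-infinite optimization, *J. Approx. Theory* **75** (1993), 198–213.
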